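# Deciding Safety of Finitary Recursive Modules of Bounded Allocation Depth against Clients with State and Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether some client can make a given higher-order module fail. Modules are simply typed, with finite base types, general recursion and private Boolean boxes. Clients have higher-order references and multi-shot continuations, as in Racket. We prove that the question is decidable, at every box-free interface type, for modules of bounded *allocation depth*. This condition bounds the number of boxes allocated along the chain of interactions that produces any one closure. It does not bound the heap, the recursion, or the number of closures given to the client. The algorithm returns a failing client when one exists and otherwise reports that the module is safe.

The proof shows that a finite part of the module's symbolic execution reproduces all of its effects on the store, and that higher-order model checking can recognize such a part. We extend the method to loops that allocate and, for modules without recursion, to immutable integers relative to a first-order solver. Without the depth bound the problem is undecidable, even if each closure sees at most one dynamically allocated box.

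## 1 Introduction

A counterexample for a higher-order module is itself a program. Nguyễn and Van Horn [19] showed how to construct such programs by symbolic execution with a first-order solver. Their search need not stop on a correct module, and they observe that the abstractions that would stop it also cost them completeness. Higher-order model checking [20, 10] always stops on finitary programs but, as they point out, it does not accept higher-order inputs.

There are obstacles to having both properties. If clients must be pure, reachability is undecidable for finitary PCF [13, 21]. If a recursive program allocates Boolean references freely, it is undecidable with no client at all [11]. For clients with general references and continuations, Bunting and Murawski [4] decide contextual equivalence at all orders for programs without recursion or loops. Baldacchino and Murawski [3] study reachability and approximation for programs with loops. Neither line of work treats general recursion, which lets a module hand its client infinitely many different closures.

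In this paper, we give a decision procedure that admits general recursion, higher-order inputs and private state together. It applies to finitary modules of bounded allocation depth whose boxes do not cross the interface. These include all finitary modules with only module-level boxes. They also include classes that allocate Boolean fields in a constructor and whose methods are arbitrary recursive higher-order code that does not allocate.

The method rests on one observation: a client with continuations can *replay* any step. Once it has seen a closure change the store from $s$ to $s'$, it can cause that change again whenever the store is $s$. A short route to a closure can therefore imitate a longer one. We show that imitation is a well-quasi-order, so finitely many routes imitate all the others.

**Contributions.**

1. We prove that symbolic execution, cut off at any fixed allocation depth, has a finite *core* with exactly the same store traces. For finitary modules the core is computable (Theorem 1).
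2. We give a sound and complete counterexample generator for finitary modules, against clients with references and continuations. It terminates on every module of bounded allocation depth, without being told the bound (Theorem 2).
3. We extend it to allocating loops and to recursion-free modules over integers (§4).
4. We show that the depth bound cannot be replaced by a bound on the boxes visible to each closure (Theorem 3).

**Outline.** We begin with examples (§2), then give the model and the main proofs (§3). Extensions follow (§4), and then the limits of the method (§5). We close with earlier work (§6) and a conclusion (§7).

## 2 Worked examples

The following module exports `main`, whose argument `post` takes a thunk and returns a Boolean. A failed `assume` halts the program without error, and `skip` is the thunk that does nothing.

```
let token = box false and fresh = box true

let gate post k =
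  fun () -> assume !token; token := false; ignore (post k)

let rec build post k =
  if post skip then build post (gate post k) else k

let main post =
  assume !fresh; fresh := false;
  let k = gate post (gate post (fun () -> err)) in
  ignore (post (build post k));
  token := true
```

The error sits behind $n\ge2$ gates, where the client chooses $n$. Each gate consumes a token and gives the client the next thunk. Since `main` runs once, it seems to issue one token. However, a client can capture the continuation of the last call to `post` in `main` and return from it twice. This yields two tokens, and for $n=2$ the error is reached.

Now move the first line of `main` so that it immediately precedes `token := true`. The module becomes safe. Symbolic execution cannot confirm this, because it finds new closures for every $n$. An abstraction that merges the gate closures reports a false alarm.

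Replay explains why the long chains can be ignored. Every gate has the same effect on the store. A client that would pass ten gates can use a chain of two instead, and call one of them nine times. The rest of the module sees the same sequence of stores.

Finally, move the two boxes inside an exported constructor `fun () -> ...`. The client can now create any number of instances, so the heap is unbounded. The allocation depth is only two, because no closure descends from more than one constructor call. Replaying an allocation creates a new object, so our notion of imitation must also account for what the client later does with that object.

## 3 Formal model with boxes and control

### 3.1 Syntax

The module language is call-by-value and simply typed:

$$
\begin{array}{lcl}
T &::=& \mathsf{unit}\mid\mathsf{bool}\mid\mathsf{box}\mid T\to T\\
V &::=& ()\mid\mathsf{true}\mid\mathsf{false}\mid L\mid\lambda x.E\mid\mathsf{rec}\,f\,x.E\mid\bullet^{A\to B}\\
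E &::=& V\mid x\mid E\,E\mid\mathsf{if}\,E\,E\,E\mid\mathsf{box}\,E\mid\ !E\mid E:=E\mid\mathsf{err}\mid\mathsf{stop}
\end{array}
$$

Boxes hold Booleans. Locations $L$ are positive integers, a store is a word over $\mathbb B=\{\mathsf{true},\mathsf{false}\}$, and allocation appends a bit. Reduction and evaluation contexts $\mathcal E$ are the usual left-to-right ones. Both `err` and `stop` end the whole program, but only `err` is a failure. We write `assume` $E$ for $\mathsf{if}\,E\,()\,\mathsf{stop}$.

An *interface type* is a type that does not contain $\mathsf{box}$. The value $\bullet^{A\to B}$ stands for an unknown function of interface type.

A *finitary module* $M=(V_0,s_0)$ consists of an initial store $s_0\in\mathbb B^g$ and a closed, $\bullet$-free value $V_0$ of an interface function type $T_0$. The value may mention the *static* boxes $1,\dots,g$.

The client language omits `err` and $\bullet$. It adds integers, references of every type, and $\mathsf{callcc}:((B\to\mathsf{unit})\to B)\to B$. A continuation captures the whole evaluation context and may be invoked any number of times.

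We mark ownership with boundaries, as a contract monitor would. The term $\mathsf{out}_T(E)$ is module code seen by the client, and $\mathsf{in}_T(E)$ is client code seen by the module. A boundary around a constant reduces to that constant. A boundary around a function value is a value, with the rules

$$
\mathsf{out}_{A\to B}(V)\,W\longmapsto\mathsf{out}_B(V\,\mathsf{in}_A(W)),\qquad
\mathsf{in}_{A\to B}(W)\,V\longmapsto\mathsf{in}_B(W\,\mathsf{out}_A(V)).
$$

A *counterexample* is a closed, location-free client $C:T_0\to\mathsf{unit}$ such that $C\,\mathsf{out}(V_0)$, started in $s_0$, reaches `err`. A module with no counterexample is *safe*.

### 3.2 Symbolic semantics

We separate what each closure can do from the order in which the client uses closures.

**The unfolding.** An *entry point* is an evaluation context whose hole and result have interface types. An *input* of type $A$ is a constant if $A$ is a base type, and $\bullet^A$ otherwise.

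The *unfolding* $\mathcal T$ of $M$ is a tree whose edges carry *letters*. Each node has a *level* $\ell$ and at most two entry points, which mention only the locations $1,\dots,\ell$. The root has level $g$ and the entry point $V_0\,[\,]$.

For each entry point $\mathcal E$ of a node of level $\ell$, each input $u$, and each $s\in\mathbb B^\ell$, evaluate $\langle\mathcal E[u],s\rangle$. The outcome determines an edge:

| Outcome | Letter | Entry points of the child |
|---|---|---|
| return $\langle V,s'\rangle$ | $(s,s')$ | $V\,[\,]$ if $V$ is a function |
| call $\langle\mathcal E'[\bullet\,V],s'\rangle$ | $(s,s')$ | $\mathcal E'$, and $V\,[\,]$ if $V$ is a function |
| `err` | $(s,\mathsf{err})$ | none |
| `stop` or divergence | no edge | |

The child has level $|s'|$ in the first two cases and level $\ell$ in the third. A letter $(s,s')$, or an edge carrying it, *allocates* if $|s'|>|s|$.

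For $k\ge g$, the tree $\mathcal T_k$ is defined in the same way, with one change. An evaluation that is about to allocate location $k+1$ is halted and gives an edge $(s,\mathsf{full})$ to a leaf of level $\ell$.

More generally, a *$k$-tree* is any rooted tree with levels and letters of this form, whose root has level $g$ and whose levels are at most $k$. It may be infinite and infinitely branching, but it uses finitely many letters.

**The machine.** A *configuration* over such a tree is a finite rooted tree of *objects*. Each object $o$ owns a word of bits and a set $N(o)$ of *known* nodes. Let $\sigma(o)$ be the concatenation of the words on the path from the root object to $o$. The initial configuration has one object, which owns $s_0$ and knows the root node.

A *move* chooses an object $o$ and an edge $e$ whose source is in $N(o)$ and whose letter is $(\sigma(o),s')$. If $s'$ is $\mathsf{err}$ or $\mathsf{full}$, the run ends. Otherwise the first $|\sigma(o)|$ bits of $s'$ are written back along the path to $o$, and then:

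- If $e$ does not allocate, its target is added to $N(o)$.
- If $e$ allocates, a new child of $o$ is created. It owns the remaining bits and knows only the target of $e$.

A configuration represents a store and a set of entry points held by the client: in a node known at $o$, location $i$ means the $i$th box on the path to $o$. Known nodes are never forgotten.

A *run* is a finite sequence of moves from the initial configuration. Its *trace* lists the object and the letter of each move, where objects are named in order of creation.

**Definition.** A module has *allocation depth at most $k$* if no run over $\mathcal T_k$ ends in $\mathsf{full}$.

A module with no allocating expression has depth at most $g$. The depth is also bounded when

$$V_0=\lambda x_1.\ \mathsf{let}\ \vec b_1=\mathsf{box}\,\vec E_1\ \mathsf{in}\ \cdots\ \lambda x_r.\ \mathsf{let}\ \vec b_r=\mathsf{box}\,\vec E_r\ \mathsf{in}\ E$$

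and the displayed allocations are the only ones. Each is then executed at most once along a branch of the unfolding, however $E$ uses recursion.

### 3.3 Constructing counterexamples

The next lemma is a form of the known correspondence between traces and contexts with state and control [9]. We prove the version we need.

**Lemma 1.** *A module has a counterexample if and only if some run over $\mathcal T$ ends in* `err`*. A counterexample is computable from such a run.*

*Proof.* Consider an execution with a client. Its evaluation context alternates between client segments and module segments. A module segment extends from an $\mathsf{out}$ frame to the next $\mathsf{in}$ frame. *Erase* module code by replacing each function value $\mathsf{in}(W)$ with $\bullet$.

Whenever the client has control, we maintain a reachable configuration with two properties:

1. Its boxes correspond bijectively to those of the module, with the same contents.
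2. Take any function value $\mathsf{out}(V)$, or any suspended module segment $\mathcal E$, anywhere in the program, the heap or a captured continuation. The erasure of $V\,[\,]$, or of $\mathcal E$, is an entry point held in the configuration.

Both hold initially. Client steps only copy or discard these values and segments, and do not touch the module's boxes.

Control enters the module when some $\mathsf{out}(V)$ is applied or a value is returned to a suspended segment. After erasure, either event fills a held entry point with an input. Module steps commute with erasure until the module returns, calls the client or halts. On a return or a call, the new values and segments are exactly those listed in the table, so the corresponding move restores the invariant. If the module fails, the corresponding move ends in `err`.

Conversely, fix a run ending in `err`. Its $j$th move uses an entry point that became known at a move $p_j<j$, with $p_j=0$ for the root. This entry point has a kind $d_j\in\{\mathsf{fun},\mathsf{cont}\}$.

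The client keeps a counter `pc`, initially 0, and a mutable table of procedures $A\to\mathsf{unit}$ for each subterm $A$ of $T_0$. For a base type $B$, `keep_B` does nothing. The other definitions are:

```
keep_{A→B}  = λx. tab_A[!pc, fun] := λy. (keep_B (x y); next ())
demon_{A→B} = λx. callcc (λκ. keep_A x; tab_B[!pc, cont] := κ;
                              next (); stop)
next        = λ_. pc := !pc + 1;
                  case !pc of j ⇒ tab[p_j, d_j] u_j
C           = λx. keep_{T0} x; next ()
```

Here $u_j$ is the input of move $j$, with $\bullet$ replaced by `demon`. By induction on $j$, the $j$th call of `next` makes the module perform move $j$, and the resulting entry points are stored under index $j$. Hence $C$ reaches `err`. ∎

### 3.4 Plans and replay

Fix $k$. A plan records the use made of one object and, recursively, of the objects created from it.

We define plans by downward induction on $\ell\le k$. A *plan of level $\ell$* is a finite word of *items* $(a,\rho)$, where $a$ is a letter leaving level $\ell$. If $a$ allocates up to level $\ell'$, then $\rho$ is a plan of level $\ell'$. Otherwise $\rho$ is empty.

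A node $n$ *realizes* the plan $(a_1,\rho_1)\cdots(a_m,\rho_m)$ if there are edges $e_1,\dots,e_m$, not necessarily distinct, such that:

- **(R1)** $e_i$ carries $a_i$;
- **(R2)** the source of $e_i$ is $n$, or the target of a non-allocating $e_h$ with $h<i$;
- **(R3)** if $a_i$ allocates, the target of $e_i$ realizes $\rho_i$.

These edges, together with those used recursively in (R3), form a finite *witness*. A tree realizes a plan if its root does. The definition does not require the stores in successive letters to agree, because moves at other objects may intervene.

**Lemma 2 (Locality).** *Let $\mathcal U$ and $\mathcal U'$ be $k$-trees. If $\mathcal U'$ realizes every plan that $\mathcal U$ realizes, then every trace of $\mathcal U$ is a trace of $\mathcal U'$.*

*Proof.* Take a run over $\mathcal U$. Working up from the leaf objects, let $\pi(o)$ list the letters of the moves at $o$, pairing each allocating letter with the plan of the object it created. The set $N(o)$ consists of the initial node of $o$ and the targets of non-allocating moves at $o$. Hence that initial node realizes $\pi(o)$.

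It follows that $\mathcal U'$ realizes the plan of the root object. A witness assigns to each move an edge of $\mathcal U'$ with the same letter. By (R2) and (R3), the source of this edge is known at the right object when the move occurs. The objects and their bits depend only on the trace, so every move is enabled. ∎

We now define imitation, again by downward induction on levels. For items, put $(a,\rho)\le(a',\rho')$ if $a=a'$ and, when $a$ allocates, $\rho\sqsubseteq\rho'$. Write $u\le^*w$ if a strictly increasing map of positions sends each item of $u$ to an item of $w$ above it. Write $\pi_{<i}$ for the prefix of $\pi$ before position $i$. Define

$$
\pi\sqsubseteq\pi'\iff\text{for every position }j\text{ of }\pi'\text{ there is }i\text{ with }\pi_{<i}\le^*\pi'_{<j}\text{ and }\pi_i\le\pi'_j.
$$

This relation can be checked in one pass over $\pi'$. Let $m_j$ be the length of the longest prefix of $\pi$ that embeds in the first $j$ items of $\pi'$. If a prefix of length $m>m_{j-1}$ embeds there, its last item must go to position $j$, and $m-1\le m_{j-1}$. So $m_0=0$ and

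$$
m_j=\begin{cases}m_{j-1}+1&\text{if }m_{j-1}<|\pi|\text{ and }\pi_{m_{j-1}+1}\le\pi'_j,\\ m_{j-1}&\text{otherwise.}\end{cases}\tag{1}
$$

The definition then reads

$$
\pi\sqsubseteq\pi'\iff\text{for every }j\text{ there is }i\le\min(m_{j-1}+1,|\pi|)\text{ with }\pi_i\le\pi'_j.\tag{2}
$$

**Lemma 3 (Replay).** *In any $k$-tree, if $n$ realizes $\pi$ and $\pi\sqsubseteq\pi'$, then $n$ realizes $\pi'$.*

*Proof.* Use downward induction on the level. Let $e_1,e_2,\dots$ realize $\pi$. We choose edges for $\pi'$ from left to right, so that after $j$ choices all of $e_1,\dots,e_{m_j}$ have been used.

In the first case of (1), choose $e_i$ with $i=m_{j-1}+1$. In the second case, (2) gives some $i\le m_{j-1}$ with $\pi_i\le\pi'_j$, and we choose $e_i$ again.

In both cases every $e_h$ with $h<i$ has already been used, which gives (R2). Also $\pi_i\le\pi'_j$, which gives (R1) and, by the induction hypothesis, (R3). ∎

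A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has $x_i\le x_j$ for some $i<j$. We use the following facts about the stronger notion of *better-quasi-order* (bqo) [17, 16]:

- Finite quasi-orders are bqos, and bqos are wqos.
- Bqos are closed under finite disjoint unions, finite products, and finite words ordered by $\le^*$.
- The finite subsets of a bqo form a bqo, where $X\le Y$ means $\forall y\in Y\,\exists x\in X.\ x\le y$.
- If $f$ maps a set into a bqo, the relation $f(x)\le f(y)$ is a bqo on that set.

The third fact fails for wqos, which is why the stronger notion is needed.

**Lemma 4.** *At each level, $\sqsubseteq$ is a wqo.*

*Proof.* We show by downward induction that it is a bqo. The items form a finite disjoint union of singletons and copies of plan orders of higher levels. So they form a bqo $I$. The relation $\sqsubseteq$ is induced by the map $\pi\mapsto\{(\pi_{<i},\pi_i):1\le i\le|\pi|\}$ into the finite subsets of $I^*\times I$. ∎

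### 3.5 Queries to the model checker

Lemmas 3 and 4 show that finitely many realized plans imitate all the others. We must also detect when we have found enough of them. For this we express the question in monadic second-order logic (MSO), representing each edge by its target.

We use Ong's theorem in the following form [20, 24]. *Given a closed simply typed $\lambda Y$-term of ground type over a finite first-order signature, and an MSO sentence, it is decidable whether the Böhm tree of the term satisfies the sentence.* Subterms without a head normal form appear in that tree as leaves $\bot$.

**Lemma 5.** *The MSO theory of $\mathcal T_k$ is decidable, uniformly in the finitary module $M$ and in $k$.*

*Proof.* Let $o$ be the type of trees. Encode a finite set $D$ by the type $\overline D=o^{|D|}\to o$, with its elements as the projections, so that case analysis is application. Put $R=\overline{\mathbb B^{\le k}}\to o$. Encode the base types as finite sets, with $\mathsf{box}$ as $\{1,\dots,k\}$, and put

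$$[\![A\to B]\!]=[\![A]\!]\to([\![B]\!]\to R)\to R.$$

Apply the call-by-value continuation-passing translation [22] with answer type $R$. Recursion becomes $Y$. Conditionals and box operations become finite case analyses. Failure, `stop` and allocation in a store of length $k$ become constants $\mathsf{Err}$, $\mathsf{Stop}$ and $\mathsf{Full}$.

It remains to translate unknown functions. By induction on interface types, define two lists of terms of type $o$, and two terms:

$$
\begin{array}{lcl}
\mathit{resume}_A(\kappa,\ell)&=&[\,\kappa\,[\![u]\!]\,t\mid u\text{ an input of type }A,\ t\in\mathbb B^\ell\,]\\
\mathit{call}_{A\to B}(x,\ell)&=&\mathit{resume}_A(\lambda y.\,x\,y\,\mathit{ret}_B,\ \ell)\quad\text{(empty at base types)}\\
\mathit{ret}_B&=&\lambda x\,s.\ \mathsf{case}\ s\ \mathsf{of}\ t\Rightarrow\mathsf{Node}_t(\mathit{call}_B(x,|t|))\\
{[\![\bullet^{A\to B}]\!]}&=&\lambda x\,\kappa\,s.\ \mathsf{case}\ s\ \mathsf{of}\ t\Rightarrow\mathsf{Node}_t(\mathit{call}_A(x,|t|),\ \mathit{resume}_B(\kappa,|t|))
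\end{array}
$$

Each constructor $\mathsf{Node}_t$ also records the input store of each argument position. Finitely many constructors suffice.

Consider the term $\mathsf{Node}_{s_0}(\mathit{call}_{T_0}([\![V_0]\!],g))$. Each argument is convertible to the translation of some $\langle\mathcal E[u],s\rangle$ with continuation $\mathit{ret}$. By the simulation property of the translation, it has a head normal form exactly when that evaluation returns, calls $\bullet$ or halts. On a return or a call, the head is $\mathsf{Node}_{s'}$, and its arguments correspond in the same way to the new entry points.

Deleting the $\bot$ and $\mathsf{Stop}$ leaves from the Böhm tree therefore gives $\mathcal T_k$. The letter of an edge is determined by its position and the constructors at its two ends. MSO sentences about $\mathcal T_k$ thus translate to MSO sentences about the Böhm tree. ∎

A plan interleaves edges from many branches, and MSO cannot quantify over interleavings. Replay lets us replace an interleaving with a bounded number of phases.

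Let $\Gamma$ be a finite alphabet, and suppose MSO formulas assign a set of labels $\Lambda(e)\subseteq\Gamma$ to each edge. A node $n$ *spells* $c_1\cdots c_m$ if there are edges $e_1,\dots,e_m$ satisfying (R2) with $c_i\in\Lambda(e_i)$.

**Lemma 6.** *Given a finite automaton over $\Gamma$, one can compute an MSO formula saying that $n$ spells an accepted word.*

*Proof.* Let the automaton be deterministic, with state set $Q$ and transition function $\delta$. A *schedule* consists of letters $c_1,\dots,c_r$ and states $q_0,p_0,\dots,q_r,p_r$, where $r\le(|\Gamma|+1)|Q|$. Writing $\Gamma_h=\{c_1,\dots,c_h\}$, we require:

- $q_0$ is initial, $p_r$ is accepting, and $\delta(p_{h-1},c_h)=q_h$;
- $q_h$ and $p_h$ lie in the same strongly connected component $S_h$ of the automaton restricted to $\Gamma_h$.

Let $A_h\subseteq\Gamma_h$ contain the letters that label a transition inside $S_h$.

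The schedule *fits* at $n$ if there are edges $d_1,\dots,d_r$ and node sets $X_0=\{n\},X_1,\dots,X_r$ such that, for $h\ge1$:

- the source of $d_h$ lies in $X_{h-1}$, and $c_h\in\Lambda(d_h)$;
- $X_h$ is the least set that contains $X_{h-1}$, contains the target of $d_h$ if $d_h$ does not allocate, and is closed under non-allocating edges having a label in $A_h$.

Fitting is MSO-definable, and there are finitely many schedules. We claim that $n$ spells an accepted word if and only if some schedule fits at $n$.

Suppose $n$ spells an accepted word. Mark a position if its letter is new, or if its transition leaves the current component of the automaton restricted to the earlier letters. There are at most $|\Gamma|$ marks of the first kind. In each of the at most $|\Gamma|+1$ stretches they delimit, there are fewer than $|Q|$ marks of the second kind.

The marked letters and the adjacent states form a schedule. Take the marked edges as the $d_h$. Between marks $h$ and $h+1$ all letters lie in $A_h$. By induction on the position, every node available under (R2) before mark $h+1$ lies in $X_h$. So the schedule fits.

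Conversely, suppose a schedule fits. We prove the following by induction on $h$. For every finite $Z\subseteq X_h$, some edge sequence satisfying (R2) makes all of $Z$ available and spells a word that contains every letter of $\Gamma_h$ and leads to $p_h$.

For $h=0$ the empty sequence works, since $p_0=q_0$. For $h>0$, the set $Z$ is reached by finitely many non-allocating edges with labels in $A_h$. These paths start from a finite set $Z'\subseteq X_{h-1}$ or from the target of a non-allocating $d_h$. Apply the induction hypothesis to $Z'$ together with the source of $d_h$, and then append $d_h$. The automaton is now at $q_h$.

Every letter of $\Gamma_h$ has now been spelled by some edge, and that edge can be repeated at will. We can therefore steer the automaton between any two states of $S_h$.

Append the finitely many required edges, parents first. Before each one, steer to a state where its chosen label has a transition inside $S_h$. At the end, steer to $p_h$. This completes the induction, and the case $h=r$ gives an accepted word. ∎

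**Lemma 7.** *Given a finite set $P$ of plans of level $g$, one can compute an MSO sentence that holds in a $k$-tree exactly when the tree realizes a plan above no member of $P$.*

*Proof.* Let $P_\ell$ be the finite set of plans of level $\ell$ that belong to $P$ or are nested in its members. The *profile* of a plan $\pi'$ of level $\ell$ is $\{\pi\in P_\ell:\pi\sqsubseteq\pi'\}$. By downward induction on $\ell$, we construct formulas $\varphi_{\ell,\gamma}(n)$ saying that the level-$\ell$ node $n$ realizes a plan with profile $\gamma$.

Abstract an allocating item $(a,\rho')$ to the pair of $a$ and the profile of $\rho'$. Abstract any other item to its letter. These abstractions form a finite alphabet $\Gamma$.

For $\pi\in P_\ell$, the abstraction of $\pi'_j$ determines whether $\pi_i\le\pi'_j$. By (1) and (2), a finite automaton can compute the profile of $\pi'$ from its abstract word. For each $\pi\in P_\ell$ it stores the value $m_j$, and a bit recording whether (2) has failed.

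Label a non-allocating edge with its letter. Label an edge whose letter $a$ allocates up to level $\ell'$ with all pairs $(a,\gamma')$ such that its target satisfies $\varphi_{\ell',\gamma'}$. Each use of an edge chooses its subplan independently in (R3). So $n$ spells an abstract word exactly when it realizes a plan with that abstraction, and Lemma 6 gives $\varphi_{\ell,\gamma}$.

The required sentence is the disjunction of $\varphi_{g,\gamma}(\mathit{root})$ over all $\gamma$ disjoint from $P$. ∎

### 3.6 Exploring a finite tree

Even a finite tree can have infinitely many configurations, since objects can be created without bound. The standard backward algorithm for well-structured systems [1, 8] handles this.

**Lemma 8.** *Given a finite $k$-tree, it is decidable whether some run ends in* `err`*, and likewise for* $\mathsf{full}$*.*

*Proof.* Each non-root object owns at least one bit. Configurations are therefore trees of height at most $k$, with labels from a finite set. Write $C\preceq C'$ if there is an injection of objects that preserves the root, parents and labels. By Higman's lemma and induction on height, $\preceq$ is a wqo. A move from $C$ can be copied from any $C'\succeq C$, and the results are again related.

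Let $U_i$ be the set of configurations from which the desired ending is reachable within $i+1$ moves. Each $U_i$ is decidable and upward closed. A sequence of $i+1$ moves uses at most $i+1$ paths of the starting configuration. So minimal elements of $U_i$ have at most $(i+1)(k+1)$ objects and can be enumerated.

We can thus test whether $U_{i+1}=U_i$. An increasing chain of upward closed sets in a wqo is eventually constant, so the test eventually succeeds. Since $U_{i+1}$ consists of $U_i$ and its predecessors, the chain is constant from that point. It remains to test the initial configuration for membership. ∎

### 3.7 Soundness, completeness and termination

A *core* of a $k$-tree is a finite subtree that contains the root and has the same traces.

**Theorem 1 (Finite core).** *Every $k$-tree has a core. Given a finitary module with $g$ static boxes and $k\ge g$, a core of $\mathcal T_k$ can be computed.*

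*Proof.* Start with $P=\emptyset$. While the tree realizes a plan above no member of $P$, add such a plan to $P$ and record a witness for it. By Lemma 4 this process stops.

Let $\mathcal C$ be the finite subtree formed by the root and the recorded witnesses. It realizes every member of $P$. By Lemma 3, applied in $\mathcal C$, it realizes every plan that the whole tree realizes. By Lemma 2 it has all the traces of the whole tree. As a subtree, it has no others.

For $\mathcal T_k$, Lemmas 5 and 7 decide the loop condition. The edges of $\mathcal T_k$ can be enumerated by dovetailing evaluations. So when the condition holds, a suitable plan and witness can be found by search. ∎

For a module with only static boxes, the machine over a core of $\mathcal T_g$ has one object and finitely many configurations. Its traces therefore form a computable regular language, whatever the order of its recursion.

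**Theorem 2 (Decidable counterexamples).** *There is an algorithm that takes a finitary module, of any box-free interface type, and behaves as follows with respect to clients with general references and multi-shot continuations.*

1. *If the module has a counterexample, the algorithm returns one.*
2. *If the module is safe and has bounded allocation depth, the algorithm reports that it is safe.*
3. *Every answer it gives is correct.*

*In particular, safety is decidable for finitary modules of bounded allocation depth.*

*Proof.* For $k=g,g+1,\dots$, compute a core of $\mathcal T_k$ and apply Lemma 8 to it.

- If some run ends in `err`, find one and return the client of Lemma 1.
- Otherwise, if no run ends in $\mathsf{full}$, report that the module is safe.
- Otherwise, continue with $k+1$.

A run over $\mathcal T_k$ that ends in `err` is a run over $\mathcal T$, so a returned client is a counterexample.

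Suppose no run over $\mathcal T_k$ ends in $\mathsf{full}$. Then every run over $\mathcal T$ is a run over $\mathcal T_k$, because its first move to allocate location $k+1$ would produce that ending. By Lemma 1, a report of safety is correct.

If a counterexample exists, its run is a run over $\mathcal T_k$ for all large $k$, so the algorithm stops. If the depth is at most $k$, the algorithm stops by round $k$. ∎

## 4 Extensions

### 4.1 Contracts

A higher-order contract [7] whose predicates are written in the module language is a wrapper around $V_0$. Translate blame on the module to `err`, and blame on the client to `stop`. The wrapped value is again a finitary module. If its allocation depth is bounded, Theorem 2 decides whether the module can be blamed. A finite-state temporal monitor needs only additional static boxes.

### 4.2 Loops

We first record that allocation is always bounded in the absence of recursion.

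**Lemma 9.** *If $V_0$ contains no* `rec`*, then its unfolding has finite height and its allocation depth is bounded. This holds even if $V_0$ contains $\bullet$.*

*Proof.* Modify the translation of Lemma 5 by dropping the store and translating $\mathsf{box}$ as $\mathsf{unit}$. Let allocation emit a unary constructor. Let a read emit a binary constructor that branches on both Booleans, and let a write do nothing. The result is simply typed and contains no $Y$, so it has a finite normal form. Every sequence of evaluations along a branch of the unfolding follows a branch of this normal form. ∎

Now add $\mathsf{while}\ E_1\ E_2$, which reduces to $\mathsf{if}\ E_1\ (E_2;\mathsf{while}\ E_1\ E_2)\ ()$. Lemma 1 is unaffected. Coding the loop by recursion would charge the allocations of every iteration to the depth. Instead, we let the client drive the loop.

Add a static box `lock`, initially false, and let `pause` be $\bullet^{\mathsf{unit}\to\mathsf{unit}}$. Replace each loop by:

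```
let go = box true in
lock := true; pause ();                      (* head *)
assume !go; go := false; lock := false;
if E1 then (E2; go := true; lock := true; pause (); stop) else ()
```

Let *check* be `assume (not !lock)`. Wrap the exported value with $G^+$, where $G^+$ and $G^-$ are the identity at base types and

$$
G^+_{A\to B}f=\lambda x.\ \mathit{check};\ G^+_B(f\,(G^-_Ax)),\qquad
G^-_{A\to B}f=\lambda x.\ \mathsf{let}\ r=f\,(G^+_Ax)\ \mathsf{in}\ \mathit{check};\ G^-_Br.
$$

The only effect of these wrappers is to run *check* whenever control enters through the original interface. Call the result $M^\circ$. The analysis of runs in §3 applies to $M^\circ$, since Lemma 5 already translates $\bullet$.

**Proposition 1.** *A finitary module $M$ with loops has a counterexample if and only if some run of $M^\circ$ ends in* `err`*. Hence safety is decidable whenever $M^\circ$ has bounded depth. This includes all finitary modules with loops and no* `rec`*, however they allocate.*

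*Proof.* Between moves of $M^\circ$, either `lock` and all `go` boxes are false, or `lock` and exactly one `go` box are true.

In the first case, every `pause` continuation stops when resumed, so only the original entry points are usable. In the second case, the only usable entry point is the head continuation created together with the true `go` box. The client holds that continuation.

The evaluation context around a loop does not change while the loop runs. Resuming the head therefore restores the right context, clears both flags and starts the next test.

Consequently each move of $M$ corresponds to a block of moves of $M^\circ$ whose intermediate configurations are locked. Conversely, each such block that ends unlocked or in `err` corresponds to a move of $M$. The two have the same effect on the original boxes and release corresponding entry points. Now apply Lemma 1, the algorithm of Theorem 2, and Lemma 9. ∎

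A branch of the unfolding of $M^\circ$ passes through at most one iteration of each execution of a loop. Thus completed iterations do not count toward the depth, even in a module that also uses recursion.

### 4.3 First-order data

Add a type $\mathsf{int}$ with total first-order operations and predicates. Boxes still hold Booleans. Every integer is now an input, so the unfolding may branch infinitely. Lemma 1 and the existence of cores hold unchanged.

A *solver* decides existential sentences over these operations and predicates, and returns witnesses.

**Proposition 2.** *For modules with integers, Boolean boxes and loops, but no* `rec`*, safety is decidable and counterexamples are computable relative to a solver.*

*Proof.* Remove loops as above. Extend the translations of Lemmas 5 and 9 with a ground type $\iota$ for integers. Operations become constants, and predicates become branching constructors. An integer input becomes a binder $\mathsf{Any}:(\iota\to o)\to o$.

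Both translations still normalize. The second shows that the depth is bounded. The first describes $\mathcal T_k$ by a finite tree of binders, tests and nodes, and gives a bound $h$ on its height.

A *homomorphism* of $k$-trees preserves the root, the edges and their letters, and hence the realized plans. For a finite $k$-tree $\mathcal F$, the existence of a homomorphism $\mathcal F\to\mathcal T_k$ is an existential sentence. For each edge leaving the root of $\mathcal F$, the sentence chooses a symbolic branch with the same letter and an input satisfying that branch's tests, and continues recursively.

Delete duplicate sibling branches from a $k$-tree of height at most $h$, working from the leaves up. This leaves one of finitely many finite trees, with homomorphisms in both directions.

Ask the solver which of these finitely many trees map into $\mathcal T_k$, and join those at their roots. The result has homomorphisms to and from $\mathcal T_k$, so it has the same traces by Lemma 2. Use it in place of the core in Theorem 2. The solver's witnesses supply the integer inputs. ∎

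## 5 Limits of the method

### 5.1 Unbounded allocation

One might hope to count only the boxes that a closure can still reach. The next theorem rules this out. It adapts the classical argument that two recursive threads can intersect context-free languages [23].

**Theorem 3.** *Safety is undecidable for finitary modules of type $(\mathsf{unit}\to\mathsf{bool})\to\mathsf{unit}$. This holds even if all recursive functions have type $\mathsf{unit}\to\mathsf{unit}$ and each entry point mentions at most one non-static box.*

*Proof.* Let $G_1$ and $G_2$ be context-free grammars. Use static boxes to represent a channel `c`, initially empty, that can hold a terminal or an end marker. Let `ask` be the argument of the module, and define:

```
choose () = let used = box false in
            let r = ask () in
            assume (not !used); used := true; r
send x    = choose (); assume (c is empty); c := x
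recv x    = choose (); assume (c holds x);  c := empty
```

Write one recursive procedure for each nonterminal, selecting its production with `choose`. Static flags distinguish the first two calls of the module, and later calls stop. The first call derives a word of $G_1$, sending each terminal and then the marker. The second derives a word of $G_2$, receiving each terminal and then the marker, and then executes `err`.

Because of `used`, each call to `ask` can be resumed successfully at most once. Every run is therefore an interleaving of two sequential executions. The symbols received form a prefix of those sent, so reaching `err` requires the two words to be equal.

Conversely, for a common word, alternating the sends and receives gives a run ending in `err`. By Lemma 1, the module is safe exactly when $L(G_1)\cap L(G_2)=\emptyset$, which is undecidable. The only non-static box in an entry point is the current `used`. ∎

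### 5.2 Difficulties

The algorithm has not been implemented, and its termination proof gives no useful complexity bound. Boxes must hold Booleans and may not cross the interface.

A report of safety also covers every weaker class of clients. A counterexample, however, may need to invoke a continuation twice, as in §2. We therefore make no completeness claim for clients without multi-shot continuations.

## 6 Related work

**Higher-order symbolic execution.** Our question comes from Nguyễn and Van Horn [19], whose formal model is pure and who sketch an extension to state. Later work gives sound verification for stateful programs [18], complete concolic testing [27], and sound and complete symbolic game semantics for libraries [12]. These methods either over-approximate or search without a general stopping criterion. Theorem 1 provides such a criterion for the modules and clients considered here.

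**Algorithmic game semantics.** The closest results are those of Bunting and Murawski [4] and Baldacchino and Murawski [3], which also use clients with references and continuations. The first already organizes the heap as nested data of bounded depth. Both treat equivalence or approximation, which we do not. Finitary programs with loops and no recursion are the setting of [3], and we claim no priority for that case of Proposition 1. What we add is recursion at every order, under which the entry points no longer range over finitely many shapes.

**Higher-order model checking.** We use Ong's theorem [20] as a subroutine. Kobayashi [11] proves that Boolean references make closed programs undecidable, and recovers decidability through a linear discipline on closures. Our clients may copy closures freely. Majumdar, Thinniyam and Zetzsche [15] replace higher-order asynchronous handlers by their downward closures. Replay gives us closure in the opposite direction.

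**Well-quasi-orders.** The loop in Theorem 1 follows the method of Valk and Jantzen [26]. Lemma 8 is standard for nested systems [1, 8, 14]. Dividing a run at first occurrences, as in Lemma 6, is familiar from parameterized verification [6]. Subword orders that respect first occurrences have been used over finite alphabets in algebra [5, 25], and better-quasi-orders have been used in verification [2]. To our knowledge, the nested order on plans and its use on the unfolding of a recursive module are new.

## 7 Conclusion

Against clients with references and multi-shot continuations, the existence of a counterexample is decidable for finitary recursive modules of bounded allocation depth, at every box-free interface type. The client's ability to repeat any step reduces an infinite symbolic execution to a finite core, and higher-order model checking determines when that core has been found. Theorem 3 shows that a module can destroy this ability with one fresh flag per callback, and that safety then becomes undecidable.
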